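# On the Decorrelation Time of Local Rerouting for Subcritical Simple Paths in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple path between two vertices $s,t$ of $\mathbb Z^d$ can be updated by rerouting it along one unit square at a time. This Markov chain, a form of the BFACF algorithm, preserves the distribution in which a path $x$ has weight $\lambda^{|x|}$. We bound the time it needs to forget a stationary start, for fixed accuracy, every $d\ge2$, and every fixed $\lambda$ below the inverse connective constant. If $s$ and $t$ are at distance $n$ and each square is updated at rate one, this time is $\Omega(n^2)$ and at most $n^{3+o(1)}$. This includes three dimensions, where paths can be knotted. For $d\ge4$ we determine the exponent: the time is $n^{2+o(1)}$. After a further factor $n$, the chain is close to stationarity in total variation from most starting paths, weighted by the stationary distribution. Worst-case starts are not covered.

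## 1 Introduction

Random simple paths, or self-avoiding walks, model polymers in Statistical Physics and routes or region boundaries in Computer Science. They are often generated by a Markov chain that changes a small part of the current path at each step. Such a simulation is useful only if the chain forgets its past in a reasonable time, and self-avoidance makes this hard to prove.

Montanari and Penna [20] studied the most natural chain of this kind on planar graphs. It reroutes an $st$-path along a face, and its stationary distribution is
$$\pi(x)\propto\lambda^{|x|},\tag{1}$$
where $|x|$ is the length of $x$. They found graphs on which the chain is slow, and proved rapid mixing for a variant restricted to vertically monotone paths in a grid. They asked for classes of graphs on which the unrestricted chain is fast, and proposed square grids. On general planar graphs, uniform sampling of simple cycles is intractable unless $\mathrm{RP}=\mathrm{NP}$ [21].

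On $\mathbb Z^d$, with unit squares as faces, the same moves define the BFACF algorithm [1, 4]. It has been in use for over forty years, especially in three dimensions (see [2] for a recent application). The rigorous results concern its communicating classes and its slowness. For closed polygons in $\mathbb Z^3$ the classes are the knot types [17], while for paths with $\|s-t\|_\infty\ge2$ the chain is irreducible [16]. The chain has no spectral gap [23], and the area spanned by the path gives lower bounds on autocorrelation times [8].

Upper bounds for local chains are known mainly when the path is the graph of a function, so that self-avoidance is automatic [6, 7, 18, 20, 24]. Ganguly and Gheissari [13] recently proved a polynomial bound for the low-temperature planar Ising model, whose interfaces have overhangs. In three dimensions there is a further obstacle. A long path may contain many small knots, and reroutings away from its endpoints can neither create nor remove them.

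### 1.1 Our Results

We analyze the unrestricted chain on $\mathbb Z^d$ for every $d\ge2$ and every fixed $\lambda<1/\mu$, where $\mu$ is the connective constant. Apart from the critical point, this is the whole range in which (1) defines a distribution [19]. Every face is updated at rate one, and $n=\|s-t\|_\infty$ tends to infinity in any direction.

For any fixed accuracy, we show that the stationary chain decorrelates in time $n^{3+o(1)}$ and needs time $\Omega(n^2)$. For $d\ge4$ we close the gap, and the time is $n^{2+o(1)}$. From most starting paths, the chain mixes in total variation in time $n^{4+o(1)}$, and in time $n^{3+o(1)}$ if $d\ge4$ (Theorem 3). We are not aware of an earlier polynomial bound for this chain in dimension three or more, for any $\lambda$.

A typical path is a string of pieces of length $O(\log n)$, by the Ornstein–Zernike theory of Chayes and Chayes [9] and Ioffe [15]. Our main technical contribution consists of two geometric facts about such pieces (Section 4). First, any piece, however tightly knotted, can be translated with a *sublinear* increase in length. Second, for $d\ge4$ two consecutive pieces can be exchanged with a sublinear increase. Both operations therefore cost only a factor $n^{o(1)}$. The device of inserting empty layers comes from the ergodicity proof in [17], where no such economy is needed.

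The first fact lets us pull all the pieces out through $s$ while new ones enter through $t$ (Section 5). This imitates the reptation of de Gennes [14], with the endpoint moves of Berretti and Sokal [5]. The second fact lets us shuffle the pieces like cards, which gives the exponent two.

We do not bound the time from a worst-case start. In particular, we do not settle the conjecture of [20] in its worst-case form.

## 2 Preliminaries

**Lattice paths.** Fix $d\ge2$ and $0<\lambda<1/\mu$, where $\mu$ is the exponential growth rate of the number of simple paths from the origin. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $d$ and $\lambda$. By symmetry we assume that $s=0$ and $n=t_1\ge t_j\ge0$ for all $j$. We always take $n$ large.

A *step* is one of the vectors $\pm e_1,\dots,\pm e_d$, and we write $\bar e=-e$. We identify a walk with its *word* $u$ of steps, which has length $|u|$ and displacement $v(u)$. A word is *simple* if its walk repeats no vertex, and *monotone* if it uses only $e_1,\dots,e_d$. Let $\Omega$ be the set of simple words with displacement $t$, and let $\pi(x)=\lambda^{|x|}/Z$. The total weight of the simple words of length $k$ decays exponentially, and $\lambda^{dn}\le Z\le C$. Hence
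$$\mathbb E_\pi|x|\le Cn\qquad\text{and}\qquad\mathbb E_\pi\log(1/\pi(x))\le Cn.\tag{2}$$

**Cuts and pieces.** The *level* of a vertex is its first coordinate. A *cut* of a simple word is an edge that is the only one joining two consecutive levels. A nonempty simple word is *rising* if its last vertex is the only one on its highest level. A simple word, possibly empty, is *grounded* if its first vertex is on its lowest level. A rising word followed by a grounded word is simple.

A *head* is a rising word with exactly one cut, a *tail* is a grounded word without cuts, and a *piece* is a grounded head. If $x\in\Omega$ has a cut, splitting it after every cut gives
$$x=\alpha\,\omega_1\cdots\omega_r\,\beta,$$
with a head $\alpha$, $r\le n$ pieces $\omega_i$, and a tail $\beta$. Conversely, every such concatenation is simple and has exactly this decomposition.

The next lemma is a version of the results of [9, 15]. Appendix A.1 proves it in the form we use.

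**Lemma 1.** *For every $t$ there is $h\in\mathbb R^d$ with $\|h\|\le C$ such that the weights $p(u)=\lambda^{|u|}e^{h\cdot v(u)}$ satisfy the following.*

1. *On pieces, $p$ is a probability distribution whose mean displacement is a positive multiple of $t$.*
2. *The simple words of length $k$ with at most one cut have total weight at most $Ce^{-ck}$.*
3. *The simple words of length $k$ have total weight at most $e^{o(k)}$, uniformly in $t$.*

Note that $p$ is multiplicative under concatenation and that $\pi(x)=p(x)/p(\Omega)$. We put $L=\lceil C_0\log n\rceil$, with $C_0$ so large that the simple words longer than $L$ with at most one cut have total weight at most $n^{-d-20}$.

**Variances.** Our functions may take values in a Hilbert space, with $\operatorname{Var}f=\mathbb E\|f-\mathbb Ef\|^2$. For a uniformly random ordering $x$ of $r$ objects, the spectral gap of adjacent transpositions [10, 24] gives
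$$\operatorname{Var}f\le Cr^2\sum_{i<r}\mathbb E\|f(x)-f(x^i)\|^2,\tag{3}$$
where $x^i$ is $x$ with positions $i$ and $i+1$ exchanged.

## 3 A Markov Chain for Lattices

**Definition 2.** *Two paths $x,y\in\Omega$ differ by a* rerouting, *written $x\sim y$, if one arises from the other by a replacement $g\to eg\bar e$ or $ge\to eg$, where $g$ and $e$ are perpendicular steps.*

The old and the new edges together bound a unit square, or *face*. Thus this is the operation of [20].

**Markov chain $\mathcal M_{paths}$.** Every face has a Poisson clock of rate one. When a clock rings, the current path $x$ is updated as follows.

1. If there is no rerouting of $x$ along this face, keep $x$.
2. Otherwise, move to the rerouted path $y$ with probability $\min\{1,\lambda^{|y|-|x|}\}$.

The total jump rate is $O(|x|)$, so the chain does not explode. It is reversible with respect to $\pi$. We write $P^T$ for its transition kernel, and its Dirichlet form is
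$$\mathcal E(f)=\sum_{\{x,y\}:\,x\sim y}\min\{\pi(x),\pi(y)\}\,\|f(x)-f(y)\|^2.$$

Let $(X_T)$ be the stationary chain. The *decorrelation time* and the *average mixing time* are
$$t_{dec}(\epsilon)=\inf\{T:\operatorname{Cov}(f(X_0),f(X_T))\le\epsilon\text{ for all }f:\Omega\to[-1,1]\},$$
$$t_{avg}(\epsilon)=\inf\Big\{T:\sum_x\pi(x)\,\|P^T(x,\cdot)-\pi\|_{TV}\le\epsilon\Big\}.$$
Put $z_d=3$ for $d\in\{2,3\}$ and $z_d=2$ for $d\ge4$.

**Theorem 3.** *Fix $d\ge2$, $0<\lambda<1/\mu$ and $\epsilon\in(0,1)$. There is $c_\epsilon>0$ such that, as $n=\|s-t\|_\infty\to\infty$, uniformly in $s$ and $t$,*
$$c_\epsilon n^2\le t_{dec}(\epsilon)\le n^{z_d+o(1)}\qquad\text{and}\qquad t_{avg}(\epsilon)\le n^{z_d+1+o(1)}.$$

The lower bound is proved in Section 5.3. The upper bounds follow from a weak Poincaré inequality in the sense of [22].

**Proposition 4.** *Fix $\epsilon>0$. For large $n$, every $f$ with $\sup_x\|f(x)\|\le1$ satisfies*
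$$\operatorname{Var}_\pi f\le n^{z_d+o(1)}\mathcal E(f)+\epsilon.$$

*Proof (of the upper bounds in Theorem 3).* For $|f|\le1$ we have $\operatorname{Cov}(f(X_0),f(X_{2T}))=\operatorname{Var}_\pi P^Tf$, and $\mathcal E(P^Tf)\le1/T$ by the spectral theorem. Applying the proposition to $P^Tf$, with $\epsilon/2$, bounds $t_{dec}$.

For $t_{avg}$ we use an entropy argument in the spirit of [3]. Let $f_T(x)$ be the unit vector $(\sqrt{P^T(x,y)})_y\in\ell^2(\Omega)$. By reversibility $\mathcal E(f_T)=\sum_y\pi(y)\,\mathcal E(\sqrt{\rho^y_T})$, where $\rho^y_T$ is the density of $P^T(y,\cdot)$ with respect to $\pi$.

The relative entropy of $P^T(y,\cdot)$ starts at $\log(1/\pi(y))$ and decreases at rate at least $4\mathcal E(\sqrt{\rho_T^y})$ (see [11]). By (2), $\int_0^\infty\mathcal E(f_T)\,dT\le Cn$. So for every $T$ there is $T'\le T$ with $\mathcal E(f_{T'})\le Cn/T$. For independent $x,x'$ with law $\pi$,
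$$\mathbb E\|P^T(x,\cdot)-\pi\|_{TV}\le\mathbb E\|P^{T'}(x,\cdot)-P^{T'}(x',\cdot)\|_{TV}\le\mathbb E\|f_{T'}(x)-f_{T'}(x')\|\le\sqrt{2\operatorname{Var}_\pi f_{T'}}.$$
Now apply the proposition with $\epsilon^2/4$. □

## 4 Rearranging a Path at Small Cost

An *edit* of a word inserts a step, deletes a step, or moves a subword to another place. Let $K=\lfloor L^{1-1/(20d)}\rfloor$.

**Definition 5.** *A pair $(x,y)\in\Omega^2$ is* cheap *if $x=wuw'$ with $|u|\le L^4$, and some sequence of reroutings leads from $x$ to $y$ through paths $wu'w'$ in which $u'$ is at most $K$ edits away from $u$.*

**Lemma 6.** $\displaystyle\sum_{(x,y)\text{ cheap}}\pi(x)\|f(x)-f(y)\|^2\le n^{o(1)}\mathcal E(f)$.

*Proof.* At most $N=L^{O(K)}=n^{o(1)}$ words lie within $K$ edits of a word of length at most $2L^4$. So every cheap pair has a route of at most $N$ reroutings. Every path on this route has probability at least $\lambda^K\pi(x)$.

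Given one rerouting, there are $O(L^8)$ choices for a window $u'$ containing it, and then at most $N^2$ choices for $(x,y)$. The lemma follows by applying the Cauchy–Schwarz inequality along each route. □

### 4.1 Translations

We translate a path by sweeping a tilted hyperplane across it. A random tilt ensures that the hyperplane never meets too much of the path.

**Lemma 7.** *Let $e$ be a step. Any set $E$ of $\ell$ lattice edges can be ordered so that the following hold.*

1. *For every vertex $y$ and every $k\ge1$, each edge at $y+ke$ precedes every other edge at $y$.*
2. *For every initial segment $E'$ of the order, only $O(\ell^{1-1/(2d)})$ vertices meet both $E'$ and $E\setminus E'$.*

*Proof.* Choose $\theta\in\mathbb R^d$ with $\theta\cdot e=1$ and with its other coordinates independent and uniform in $[-\frac12,\frac12]$. The *height* of an edge is the smaller value of $\theta\cdot y$ at its two ends. Order the edges by decreasing height, breaking ties in favor of edges parallel to $e$.

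An edge at $y$ has height at most $\theta\cdot y$. An edge at $y+ke$ has larger height, unless it is $\{y,y+e\}$, which wins the tie. This proves the first claim.

For every nonzero $y\in\mathbb Z^d$ we have $\mathbb P(|\theta\cdot y|\le1)\le C/\|y\|_\infty$. Summing over the at most $2\ell$ vertices of $E$, the expected number of pairs $y,y'$ with $|\theta\cdot(y-y')|\le1$ is $O(\ell^{2-1/d})$. So for some $\theta$, every slab $\{y:\eta\le\theta\cdot y\le\eta+1\}$ contains $O(\ell^{1-1/(2d)})$ of these vertices. The vertices in the second claim lie in one such slab. □

Fix a step $e$. For a word $g=g_1\cdots g_m$ and labels $a=(a_0,\dots,a_{m+1})\in\{0,1\}^{m+2}$, put
$$g[a]=e^{a_1-a_0}\,g_1\,e^{a_2-a_1}\,g_2\cdots g_m\,e^{a_{m+1}-a_m},$$
where $e^{-1}=\bar e$. Geometrically, edge $i$ is translated by $a_ie$, and steps $\pm e$ are inserted to close the gaps.

**Definition 8.** *If $a\le b$ and both $g[a]$ and $g[b]$ are simple, these two words differ by a* free shift. *It is a* shift *if also $a_0=b_0$ and $a_{m+1}=b_{m+1}$. The* moving edges *are those with $a_i<b_i$. The* size *is the total number of inserted steps in the two words.*

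For example, $ue\leftrightarrow eu$ and $u\leftrightarrow eu\bar e$ are shifts of size two whenever both sides are simple. Inserting a single step is a free shift. A free shift of a subword is also one of the whole word, provided that both whole words are simple: extend the labels by constants.

**Lemma 9.** *Suppose $x,y\in\Omega$ differ by a shift of size $k$ with $\ell$ moving edges. Then reroutings lead from $x$ to $y$ through paths that arise from $x$ by $O(k+\ell^{1-1/(2d)})$ insertions and deletions, all next to moving edges.*

*Proof.* Let $x=g[a]$ and $y=g[b]$. Order the moving edges of $x$ by Lemma 7 and raise their labels one at a time. We claim that every intermediate word $g[a']$ is simple.

Vertex $y_i$ of $g$ appears in this word at $y_i+a'_ie$ and $y_i+a'_{i+1}e$. So a repeated vertex means that
$$y_i+a'_{i'}e=y_j+a'_{j'}e$$
for some $i\ne j$, $i'\in\{i,i+1\}$ and $j'\in\{j,j+1\}$. If both labels agree with $a$, or both agree with $b$, the same repetition occurs in $x$ or in $y$. Otherwise both edges are moving and exactly one has been raised, say $i'$. Then $y_j=y_i+e$, so edge $j'$ precedes edge $i'$. This is a contradiction.

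Raising an edge parallel to $e$ changes nothing, since the two words are simple and agree up to cancelling opposite steps. Raising a perpendicular edge $g_i$ is one of the reroutings
$$g_i\to eg_i\bar e,\qquad\bar eg_i\to g_i\bar e,\qquad g_ie\to eg_i,\qquad\bar eg_ie\to g_i.$$
The second part of Lemma 7 bounds the number of inserted steps. □

The pieces $\sigma_1=e_1$ and $\sigma_j=e_je_1$, for $2\le j\le d$, are called *spacers*. A path in $\Omega$ is *tame* if it has a cut and its head, pieces and tail have length at most $2L$. It is *rich* if, in addition, any $L^2$ consecutive pieces include at least $L$ copies of each spacer.**Lemma 10.** *Let $x$ be rich, and let $y$ arise by exchanging two consecutive pieces, one of which is a spacer. Then $(x,y)$ is cheap.*

*Proof.* For a piece $\omega$, both
$$\sigma_1\omega\leftrightarrow\omega\sigma_1\qquad\text{and}\qquad\sigma_j\omega\sigma_1\leftrightarrow\sigma_1\omega\sigma_j$$
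are shifts of size two with $O(L)$ moving edges. The first moves $\sigma_1$ past any piece. To move $\sigma_j$ past $\omega$, bring a copy of $\sigma_1$ from at most $L^2$ pieces away, use the second shift, and return the copy. Between shifts the path is $O(1)$ edits from $x$, so Lemma 9 completes the proof. □

### 4.2 Exchanging Two Pieces in Dimension Four and Higher

To exchange $\omega\omega'$, we erase $\omega'$ step by step and write it again in front of $\omega$. Meanwhile $\omega$ slides along the track of $\omega'$. A collision involves a vertex of $\omega$, a vertex of $\omega'$ and a time, so only $O(L^3)$ offsets of $\omega$ cause one. For $d\ge4$, some offset of length $o(L)$ is therefore free of collisions. It remains to connect $\omega$ to the two moving tips, which may be buried among other strands. The next two lemmas do this.

Put $\Lambda=L^{1-1/(16d)}$ and $R=\lceil L^{4/5}\rceil$. A *deformation* is a sequence of simple words of length $O(L)$ in which consecutive words differ by a free shift of size $O(\Lambda)$. A *column* is a simple word whose first and last vertices are the only ones on its lowest and highest levels, respectively. A word is *light* if, for all $i$ and $k$, only $O(\Lambda)$ of its edges join $\{y_i=k\}$ to $\{y_i=k+1\}$.

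**Lemma 11.** *For every piece $\omega'$ of length at most $2L$, there is a deformation from $e_1^R\omega'e_1^R$ to a light word. All its words are columns and arise from the first one by $O(\Lambda)$ insertions. Their displacements differ by $O(R)$.*

*Proof.* Let $N=\lceil L^{1/(8d)}\rceil$, and treat the directions $i=1,\dots,d$ in turn. Order the edges of the current word by Lemma 7 with $e=e_i$, and split the order into $N$ consecutive groups of nearly equal size. Choose $T_1,\dots,T_N$ independently and uniformly in $\{1,\dots,N\}$. Translate the $k$th group by $(T_k+\dots+T_N)e_i$, and close the gaps between consecutive edges with steps $\pm e_i$.

This can be done in at most $N^2$ stages, each translating an initial segment of the order by $e_i$. Every word obtained is simple. Indeed, a repetition would require some edge at a vertex $y$ to be translated farther than an edge at $y+ke_i$ with $k\ge1$, which the order forbids. Each stage is a free shift of size $O(L^{1-1/(2d)})$, so $O(L^{1-1/(4d)})$ steps are inserted in total. No edge moves farther than $N^2<R$. Hence the padding keeps the words columns, and the displacement changes by less than $R$.

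Two edges parallel to $e_i$ from different groups end up between the same two hyperplanes with probability at most $1/N$. For some choice of the $T_k$, only $O(L^2/N)$ pairs of the old edges lie between the same two hyperplanes. Any two consecutive hyperplanes are then joined by $O(L/\sqrt N+L^{1-1/(4d)})=O(\Lambda)$ edges. Later rounds do not change this count. □

For $z\in\{R,\dots,2R\}^d$, define the *connector* $\gamma_z=e_2^{z_2}\cdots e_d^{z_d}e_1^{z_1}$. We write $u_{\le j}$ for the first $j$ steps of $u$, and $u_{>j}$ for the rest.

**Lemma 12.** *Let $d\ge4$ and let $u$ be a light column of length $O(L)$. There is a deformation from $\gamma_z$ to $u\gamma_z$ whose words have the form $u^*\gamma^*$. For an index $j$ that increases from $0$ to $|u|$ by at most one at a time, they satisfy the following.*

1. *The word $u^*$ is grounded and is $O(\Lambda)$ edits from $u_{\le j}$. Its vertices lie within $O(1)$ of $u_{\le j}$, and $v(u^*)=v(u_{\le j})+O(1)$.*
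2. *The word $\gamma^*$ is monotone, ends with $e_1$, and arises from $\gamma_z$ by $O(1)$ insertions and deletions.*

*Proof.* We first work on a doubled lattice, and then remove the layers that are not in use.

*The doubled motion.* Let $\tilde u$ and $\tilde\gamma$ be $u$ and $\gamma_z$ with every step repeated twice. Consider the words
$$Y=\tilde u_{\le k}\,\tau\,\tilde\gamma,$$
where $\tau$ is an ordering of $e_1,\dots,e_d$, and call $q=v(\tilde u_{\le k})$ the tip. Start from $\tilde\gamma$ and insert the steps of $\tau$ one by one. To follow a step $\pm e_i$ of $u$, first move $e_i$ to the end of $\tau$ by adjacent exchanges, and then increase $k$ twice. When $k=2|u|$, delete the steps of $\tau$ one by one.

All these words are simple. This is clear for $k=0$ and $k=2|u|$, because the part after the tip is monotone and $\tilde u$ is rising. For the other values, note that every vertex of $\tilde u$ has at most one odd coordinate.

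- If $k$ is odd, the only odd coordinate of $q$ corresponds to the last step of $\tau$. Every later vertex then has at least $\min\{2,d-2\}=2$ odd coordinates.
- If $k$ is even, every vertex after $q$, except the first, has at least two odd coordinates. The first could repeat an earlier vertex only by reversing the last step of $\tilde u_{\le k}$. But the direction of that step occupies one of the last two places of $\tau$.

*Removing layers.* Suppose $J_i\supseteq2\mathbb Z$ contains the $i$th coordinates of the ends and corners of $Y$, for each $i$. Let $Y/J$ arise by removing all layers $\{y_i=a\}$ with $a\notin J_i$ and closing the gaps. This only shortens straight segments, and it preserves the order of the remaining coordinates. So $Y/J$ is simple.

Let $J_i$ consist of the even integers and the integers within distance $3$ of $q_i$ or of $q_i+2z_i$. No layers are then removed near the corners of $\tau\tilde\gamma$. Hence every move above remains an adjacent exchange, or the insertion or deletion of one step.

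After the tip moves, we update $J$ by adding and removing odd layers one at a time. Adding a layer repeats every step that crosses it. This is a free shift, of size $O(\Lambda)$ because $u$ is light. In the same way we begin and end with $J_i=2\mathbb Z$, which gives the words $\gamma_z$ and $u\gamma_z$. Only $O(1)$ odd layers are present at any time, so both claims hold with $j=\lfloor k/2\rfloor$. □

**Lemma 13.** *Let $d\ge4$, let $x$ be rich, and let $y$ arise by exchanging any two consecutive pieces $\omega\omega'$. Then $(x,y)$ is cheap.*

*Proof.* We first deform $\omega\omega'$ into $\omega'\omega$ with free ends, and then carry out the deformation inside $x$.

*Choosing offsets.* Let $u$ be the light column obtained from $\omega'$ by Lemma 11. For $z,z'\in\{R,\dots,2R\}^d$, let $\gamma=\gamma_z$, and let $\gamma'$ be $\gamma_{z'}$ with its steps in reverse order. Consider the walks
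$$U_j=u_{\le j}\,\gamma\,\omega\,\gamma'\,u_{>j},\qquad0\le j\le|u|.$$
For a large constant $C_1$, we want two conditions to hold in every $U_j$:

- the part $u_{\le j}$ is at distance more than $C_1$ from the part $\omega\gamma'u_{>j}$;
- the part $u_{>j}$ is at distance more than $C_1$ from the part $\gamma\omega$.

For fixed $z'$, changing $z$ translates $\omega\gamma'u_{>j}$ rigidly. Each choice of $j$ and of two vertices thus excludes $O(1)$ values of $z$, and the first condition excludes $O(L^3)$ values in total. Likewise, for fixed $z$, the second excludes $O(L^3)$ values of $z'$. Since $R^d\ge L^{16/5}$, some pair $(z,z')$ satisfies both.

*The deformation.* Turn $\omega\omega'$ into $\omega u$ by inserting the padding and applying Lemma 11. Insert the two connectors step by step, starting next to $\omega$, to obtain $U_0$.

Now apply Lemma 12 to turn $\gamma$ into $u\gamma$. Applying it to the reversed word, and running the result backwards, turns $\gamma'u$ into $\gamma'$. Interleave these two deformations so that their indices $j$ differ by at most one.

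Each of the five parts then lies within $O(1)$ of its position in some $U_j$. The first two parts together form a simple word by Lemma 12, and so do the last two. The middle three form a simple word because the left connector is rising, $\omega$ is a piece, and the right connector is monotone. The offsets separate all other pairs of parts. So every word is simple.

We arrive at $u\gamma\omega\gamma'$. Removing the connectors, undoing Lemma 11 and removing the padding gives $\omega'\omega$. Every word $X$ in this deformation is $O(\Lambda)$ edits from $\omega\omega'$. It has displacement $v(\omega\omega')+O(R)$ and stays between the levels of its two ends.

*Fixing the ends.* Let $k=\lceil L^{9/10}\rceil$. Using the shifts of Lemma 10, gather $k$ copies of each spacer on each side of $\omega\omega'$. They can all be found among $L^2$ consecutive pieces. By adjacent exchanges of steps, keeping the last step of each group in place, rearrange them into
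$$B=e_2^k\cdots e_d^k\,e_1^{dk}\qquad\text{and}\qquad B'=e_1^{dk-1}e_2^k\cdots e_d^k\,e_1.$$
The path containing $BXB'$ is simple for every $X$ above. This remains true if the long runs of $B$ and $B'$ change in length by $o(k)$.

Consider a free shift of $X$ in direction $\pm e_i$. If an end of $X$ moves, let the adjacent part of $B$ or $B'$ move with it, as far as the long run of steps $e_i$. That run gains or loses one step, and we obtain a shift of the whole path. A second shift, translating $X$ rigidly, restores $B$ if necessary. The runs of $B'$ then record the change in $v(X)$, which is $O(R)=o(k)$.

So the whole deformation can be carried out by shifts. At its end $B'$ is restored, and we return the spacers to their places. By Lemma 9, every intermediate path is $O(\Lambda)=o(K)$ edits from $x$, inside a window of $O(L^3)$ steps. □

## 5 Analysis of $\mathcal M_{paths}$

Fix $f$ with $\sup_x\|f(x)\|\le1$, and a large constant $M$. Constants $C$ do not depend on $M$, but $o(1)$ terms may. We write $\Delta$ for any quantity of the form $n^{o(1)}(\mathcal E(f)+n^{-9})$.

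### 5.1 Averaging over the Spacers

Pieces other than spacers are called *cargo*. Let $p_0$ be their total weight. Then $q=p/p_0$ is a distribution on cargo pieces, with some mean displacement $\bar v$. For a sequence $W$ of $\#W$ cargo pieces, let $q(W)$ be the product of their probabilities, and put
$$\xi(W)=v(W)-\#W\cdot\bar v.$$
By Lemma 1, $t=r_0\sum_\omega p(\omega)v(\omega)$ for some $r_0\in[cn,n]$. Let $m_0=p_0r_0$, so that $cn\le m_0\le(1-c)n$. Let $I$ be the set of integers within $M\sqrt n$ of $m_0$.

A *frame* is a triple $F=(\alpha,W,\beta)$ with $\alpha$ rising and $\beta$ grounded. Let $\Omega_F$ be the set of paths $\alpha\,\omega_1\cdots\omega_r\,\beta\in\Omega$ in which the cargo among the pieces $\omega_i$ forms the sequence $W$. The displacements of the spacers are a basis of $\mathbb Z^d$, so $F$ determines how many spacers of each kind occur. Thus $\pi$ is uniform on $\Omega_F$.

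We call $W$ *regular* if its pieces have length at most $L$, and
$$|\#W-m_0|\le2M\sqrt n,\qquad\|\xi(W)\|\le3M^2\sqrt n.$$
We call it *typical* if, in addition, $\#W\in I$ and $\|\xi(W)\|\le M^2\sqrt n$. A frame is regular if $W$ is regular and $|\alpha|,|\beta|\le2L$. A path is typical if its cargo is typical and its head and tail have length at most $L$. Finally, put
$$\zeta=n^{-d/2}/p(\Omega)\qquad\text{and}\qquad\nu(W)=\zeta\,q(W).$$

The following estimates are proved in Appendix A.2.

**Lemma 14.**

1. *We have $\zeta\le Cn^{-1/2}$.*
2. *In a regular frame each spacer occurs at least $cn$ times, and for some $c_M>0$,*
$$c_M\,\nu(W)p(\alpha)p(\beta)\le\pi(\Omega_F)\le C\,\nu(W)p(\alpha)p(\beta).$$
3. *With probability at least $1-n^{-10}$, a path is rich and has at least $cn$ pieces.*
4. *With probability at least $1-C/M-o(1)$, a path is typical.*

Call an exchange of two consecutive pieces *allowed* if one of them is a spacer or if $d\ge4$. Let $D(x)$ be the sum of $\|f(x)-f(y)\|^2$ over the paths $y$ obtained from $x$ by an allowed exchange. Write $f_F$ and $D_F$ for averages over $\Omega_F$.

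Lemmas 6, 10 and 13 control the rich paths, and Lemma 14 controls the others. Together they give $\sum_{x\text{ tame}}\pi(x)D(x)\le\Delta$. Paths in regular frames are tame, and each lies in $O(L^2)$ regular frames. Hence
$$\sum_{F\text{ regular}}\pi(\Omega_F)D_F\le\Delta.\tag{4}$$

A path in $\Omega_F$ is an arrangement of $d+1$ kinds of symbols: the $d$ spacers, and a slot for the next cargo piece. An adjacent transposition of symbols is an allowed exchange or does nothing. By (3),
$$\operatorname{Var}_{\Omega_F}f\le Cn^2D_F.\tag{5}$$

Now let $F$ be regular, and let $F'$ arise by appending to $\alpha$ a spacer, or the first piece of $W$, which then leaves $W$. We claim that
$$\|f_F-f_{F'}\|^2\le CnD_F.\tag{6}$$
Take a uniform path in $\Omega_F$, choose a uniform occurrence of the symbol in question, and move it to the front by at most $n$ transpositions. The result is uniform in $\Omega_{F'}$. The symbol occurs at least $cn$ times and has at most $n$ starting positions. So a given transposition is applied to a given path with probability at most $C/|\Omega_F|$, and Cauchy–Schwarz gives (6). The same bound holds at the other end.

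Put $g(W)=f_{(e_1,W,\emptyset)}$ for regular $W$, and $g(W)=0$ otherwise. The next lemma says that a piece can leave through an endpoint at cost $n^{1+o(1)}$.

**Lemma 15.** *Summing over regular frames $F=(\alpha,W,\beta)$ with $|\alpha|,|\beta|\le L+1$,*
$$\sum\nu(W)p(\alpha)p(\beta)\,\|f_F-g(W)\|^2\le n\Delta.\tag{7}$$
*Summing over cargo pieces $\omega$ and sequences $W$ such that $W$ and $\omega W$ are regular,*
$$\sum\nu(\omega W)\big(\|g(\omega W)-g(W)\|^2+\|g(W\omega)-g(W)\|^2\big)\le n\Delta.\tag{8}$$

*Proof.* Suppose $|\alpha|\ge2$, and let $u$ be $\alpha$ without its first step. Depending on that step, we use one of the following shifts between rising words, where $j\ge2$:
$$(e_1u)\leftrightarrow u\sigma_1,\qquad(\bar e_1u)\sigma_1\leftrightarrow u,\qquad(e_ju)\sigma_1\leftrightarrow u\sigma_j,\qquad(\bar e_ju)\sigma_j\leftrightarrow u\sigma_1.$$
We pass from $F$ to $F^-=(u,W,\beta)$ in at most three moves: append a spacer to $\alpha$, apply the shift, and release a spacer. The first and third are controlled by (6). The second is a bijection between the paths of two frames, and its pairs are cheap by Lemma 9.

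All frames involved are regular, their probabilities are comparable by Lemma 14, and each arises from $O(1)$ frames $F$. Lemma 6 and (4) therefore give
$$\sum\nu(W)p(\alpha)p(\beta)\,\|f_F-f_{F^-}\|^2\le n\Delta.\tag{9}$$
The same bound holds for deleting the last step of $\beta$, using the following shifts between grounded words:
$$(ue_1)\leftrightarrow\sigma_1u,\qquad\sigma_1(u\bar e_1)\leftrightarrow u,\qquad\sigma_1(ue_j)\leftrightarrow\sigma_ju,\qquad\sigma_j(u\bar e_j)\leftrightarrow\sigma_1u.$$

At most $2L+2$ deletions lead from $F$ to $(e_1,W,\emptyset)$. An intermediate frame $(\alpha',W,\beta')$ arises only from frames $(w\alpha',W,\beta'w')$ with simple words $w,w'$ of length at most $L+1$. By Lemma 1, the sum of $p(w)p(w')$ over these words is $e^{o(L)}=n^{o(1)}$. So (9) and Cauchy–Schwarz give (7).

For (8), compare $g(\omega W)$ with $f_{(e_1\omega,W,\emptyset)}$, and $g(W\omega)$ with $f_{(e_1,W,\omega)}$, using (6) and (4). Then apply (7). □

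### 5.2 The Upper Bound

*Proof (of Proposition 4).* Split the typical paths according to their head, cargo and tail. For any vector $\kappa$ with $\|\kappa\|\le1$, Lemma 14 and (4), (5), (7) give
$$\operatorname{Var}_\pi f\le\frac CM+o(1)+n^2\Delta+C\sum_{W\text{ typical}}\nu(W)\|g(W)-\kappa\|^2.\tag{10}$$
Here we used that heads and tails have bounded total weight.

Let $m$ be uniform in $I$, and let $\omega_1,\omega_2,\dots$ be independent with law $q$. A sum against $\nu$ over sequences with $\#W\in I$ equals $\zeta|I|$ times an expectation over $W=(\omega_1,\dots,\omega_m)$. Note that $\zeta|I|\le CM$.

*Every dimension.* Let $m'$ be an independent copy of $m$. Then $W'=(\omega_{n+1},\dots,\omega_{n+m'})$ is an independent copy of $W$. Starting from $W$, append the next piece and drop the first, $n$ times. Then adjust the length at the right end. This leads to $W'$ in at most $3n$ moves. By Kolmogorov's maximal inequality and the choice of $L$, all sequences on the way are regular with probability at least $1-C/M^4-o(1)$.

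On this event, (8) bounds the expected squared change of $g$ in each of the first $2n$ moves by $n\Delta/(\zeta|I|)$. The remaining moves use each length at most once, so together they contribute at most $n\Delta/\zeta$. With $\kappa=\mathbb Eg(W')$, Cauchy–Schwarz bounds the sum in (10) by
$$\zeta|I|\,\mathbb E\|g(W)-g(W')\|^2\le3n(2n+|I|)\,n\Delta+C/M^3+o(1).$$
Choosing $M$ large proves the proposition with exponent three.

*Dimension $d\ge4$.* Regularity and $\nu$ are invariant under permuting $W$. Let $G(W)$ be the average of $g$ over all permutations of $W$. For regular $W$, this is the average of $f$ over all orderings of the pieces in the frame $(e_1,W,\emptyset)$, spacers included. All exchanges are now allowed, so (3) and (4) give
$$\sum_{W\text{ regular}}\nu(W)\|g(W)-G(W)\|^2\le n^2\Delta.\tag{11}$$

We next show that, over the range of (8),
$$\sum\nu(\omega W)\|G(\omega W)-G(W)\|^2\le n\Delta.\tag{12}$$
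Order the pieces of the frame $(e_1,\omega W,\emptyset)$ uniformly, with $\omega$ marked. Let $G'(\omega,W)$ be the mean of $f$ given that the marked piece is first. Moving the marked piece to the front gives
$$\|G(\omega W)-G'(\omega,W)\|^2\le n\sum_i\mathbb E\big[\|f(x)-f(x^i)\|^2\ \big|\ \text{the marked piece is at }i+1\big].$$
Since $\nu$ is symmetric, we may average over which cargo piece is marked. The condition then becomes that position $i+1$ holds cargo, an event of probability at least $c$. By (4), these terms sum to at most $n\Delta$. Also, $G'(\omega,W)$ is the average of $f_{(e_1\omega,W,\emptyset)}$ over the permutations of $W$. So (7) compares it with $G(W)$, and (12) follows.

To pass to independent pieces we use a cutoff. If all pieces of $W$ have length at most $L$, put
$$\phi(W)=\min\Big\{1,\ \max\Big\{0,\ 2-\frac{\|\xi(W)\|}{M^2\sqrt n}\Big\}\Big\},$$
and otherwise put $\phi(W)=0$. Let $\Gamma=\phi G$, which equals $G$ on typical sequences. Define
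$$\delta=\mathbb E\|\Gamma(\omega_1,\dots,\omega_m)-\Gamma(\omega_2,\dots,\omega_m)\|^2.$$
Suppose $|\omega_1|\le L$. The two values of $\phi$ then differ by at most $C|\omega_1|/(M^2\sqrt n)$, and if either is positive, both sequences are regular. By (12),
$$\delta\le\frac{n\Delta}{\zeta|I|}+\frac C{M^4n}+n^{-10}.$$

Since $\Gamma$ is symmetric, the Efron–Stein inequality gives $\mathbb E\operatorname{Var}(\Gamma\mid m)\le n\delta$. Telescoping over $m\in I$ gives $\operatorname{Var}\mathbb E[\Gamma\mid m]\le|I|^2\delta$. Therefore
$$\zeta|I|\operatorname{Var}\Gamma\le\zeta|I|\cdot CM^2n\,\delta\le n^2\Delta+C/M+o(1).$$
Take $\kappa=\mathbb E\Gamma$ in (10), use (11), and choose $M$ large. □

### 5.3 The Lower Bound

*Proof (of the lower bound in Theorem 3).* As in [8, 23], we test with an area. Let $A(x)$ be the sum of the levels of the steps $e_2$ in $x$, minus the same sum for $\bar e_2$. A rerouting changes $A$ by at most one, so $\mathcal E(A)\le Cn$ by (2).

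By Lemma 14, there is a deterministic $k\ge cn$ such that the path has at least $2k$ pieces with probability $1-o(1)$. Call $i\le k$ *useful* if the pieces at positions $i$ and $i+k$ are $\sigma_1$ and $\sigma_2$, in either order. For independent pieces with law $p$, at least $c'n$ indices are useful except with exponentially small probability. The same holds under $\pi$ on this event, because $p(\Omega)\ge cn^{-(d-1)/2}$.

Condition on everything except the orders within the useful pairs. These orders are independent fair bits. They affect $A$ additively, each by at least $k$. By the Littlewood–Offord inequality [12], $A$ lies in any given interval of length $k$ with conditional probability $O(n^{-1/2})$.

Let $A_0$ be a median of $A$ and let $\eta>0$. It follows that $\pi(|A-A_0|\le\eta n^{3/2})\le C\eta+o(1)$. Let $f$ be $(A-A_0)/(\eta n^{3/2})$ truncated to $[-1,1]$. By the spectral theorem,
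$$\operatorname{Cov}(f(X_0),f(X_T))\ge\operatorname{Var}_\pi f-T\mathcal E(f)\ge1-C\eta-o(1)-\frac{CT}{\eta^2n^2}.$$
For small $\eta$ and $c_\epsilon$, this exceeds $\epsilon$ whenever $T\le c_\epsilon n^2$. □

*Remark 16.* Theorem 3 also holds in any finite grid containing the ball of radius $Cn$ around $s$, for large enough $C=C(d,\lambda)$. Paths leaving this ball have exponentially small total probability, even when weighted by their length. So the two stationary chains can be coupled to agree up to time $n^5$ with probability $1-o(1)$.

## 6 Conclusion

For every fixed subcritical weight and in every dimension, local rerouting decorrelates simple lattice paths in polynomial time. In dimension four and higher the exponent is exactly two.

For $d\in\{2,3\}$ our bounds leave a gap between two and three. The case $d=3$ seems the more interesting. There the count of offsets in Lemma 13 just fails, and an exchange may require pulling one knot through another. It is conceivable that knots make the true exponent larger than two. Other open problems are to obtain a polynomial bound from a fixed start, such as a shortest path, and to control the dependence on $\lambda$ as it approaches $1/\mu$.

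## A Postponed Proofs

### A.1 Lemma 1

*Proof.* Write $p_h(u)=\lambda^{|u|}e^{h\cdot v(u)}$. Let $\chi_k(h)$ be the total weight of the simple words of length $k$, let $\chi=\sum_k\chi_k$, and let $\Phi(h)$ be the total weight of the pieces.

The sequence $\chi_k(h)$ is submultiplicative. Hence $\mathcal U=\{h:\chi(h)<\infty\}$ is open, and $\chi_k(h)$ decays exponentially for $h\in\mathcal U$. The set $\mathcal U$ is also convex and bounded, has the symmetries of the lattice, and contains $0$.

Choose $h$ maximizing $h\cdot t$ on the closure $\overline{\mathcal U}$. By symmetry we may assume $h_1=\|h\|_\infty>0$. For every $\eta\in(0,1)$, the function $\chi$ is bounded on the compact set $(1-\eta)\overline{\mathcal U}\subset\mathcal U$. So $\chi_k(h)\le C_\eta e^{C\eta k}$, which is the third claim.

The possible vectors $h$ lie in the compact set $\{h\in\partial\mathcal U:h_1=\|h\|_\infty\}$. An exponential bound at one vector extends to its neighborhood. It thus suffices to prove the second claim for a fixed $h$.

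*Removing the first coordinate of $h$.* Distinct sequences of pieces give distinct simple words. So $\Phi<1$ on $\mathcal U$, and $\Phi(h)\le1$ by Fatou's lemma. For $h^\circ=(0,h_2,\dots,h_d)$ we get $\Phi(h^\circ)\le e^{-h_1}<1$. Hence the concatenations of pieces, known as bridges, have finite total weight $b$ under $p_{h^\circ}$.

The Hammersley–Welsh unfolding [19, Section 3.1] bounds the weight of all simple words by $\lambda^{-1}e^{2b}$. It applies to $p_{h^\circ}$ because this weight is unchanged by reversing the order of steps or reflecting the first coordinate. Therefore
$$\chi_k(h^\circ)\le Ce^{-\kappa k}\quad\text{for some }\kappa>0.\tag{13}$$

Let $\delta=\kappa/(2h_1)$. By (13), the words of length $k$ with final level at most $\delta k$ have exponentially small weight under $p_h$. For any other word, consider the levels strictly between its first and last ones. Call such a level *long* if more than $N$ steps separate its first and last visits, and *short* otherwise. Here $N$ is a large constant.

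*At least half of the levels are long.* The time intervals between their first and last visits cover at least $(\delta k-1)/2$ times. By the Vitali covering lemma, some disjoint ones have total length at least $\delta k/20$. There are $e^{O(k\log N/N)}$ choices for such a family.

An interval of length $\ell$ starts and ends on the same level, so it contributes weight at most $Ce^{-\kappa\ell}$ by (13). By the third claim, a gap of length $\ell$ contributes at most $C'e^{\kappa\delta\ell/40}$, where $C'$ does not depend on $N$. The total weight is at most $e^{-\kappa\delta k/40+O(k\log N/N)}$, which is exponentially small for large $N$.

*At least half of the levels are short, and there is at most one cut.* Select $k'=\lfloor\delta k/(6N+15)\rfloor$ short levels, pairwise more than $2N+4$ apart. Choose any $j$ of them. On each chosen level, replace the part of the word between its first and last visits by a shortest path inside that level. The result is simple, enters each chosen level by a cut, and has at least the weight of the original.

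All new cuts are near chosen levels, so the result has at most $(2N+2)j+1$ cuts. The chosen levels can be recovered by selecting among these cuts, and each replaced part has at most $N$ steps. So every result has at most $C_N^j$ preimages, for a constant $C_N$.

If $Q$ is the total weight of the words in this case, it follows that $\binom{k'}jQ\le C_N^je^{o(k)}$. With $j=\lfloor k'/(2C_N)\rfloor$ we get $Q\le2^{-j}e^{o(k)}$. This proves the second claim.

*The first claim.* By the second claim, $\Phi$ is finite and smooth near $h$. There the heads, the tails and the words without cuts also have finite weight. Words with negative final level weigh less than their mirror images. So the decomposition at cuts shows that, near $h$, we have $\chi<\infty$ exactly when $\Phi<1$.

Since $h\in\partial\mathcal U$, we get $\Phi(h)=1$. The gradient $\nabla\Phi(h)=\sum_\omega p(\omega)v(\omega)$ is nonzero. As $h$ maximizes $h\cdot t$, this gradient is a positive multiple of $t$. □

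### A.2 Lemma 14

*Proof.* Consider a frame with $|\alpha|,|\beta|\le2L$ and $\#W=m$. Let $n_j$ be its number of spacers $\sigma_j$, let $r=m+\sum_jn_j$, and let $p_j=p(\sigma_j)$. All of $p_0,\dots,p_d$ are at least $c$, and
$$p(\Omega_F)=p(\alpha)p(\beta)q(W)\,H,\qquad H=\frac{r!}{m!\,n_1!\cdots n_d!}\,p_0^m\prod_jp_j^{n_j}.$$
The numbers $n_j$ are determined by
$$\sum_j(n_j-r_0p_j)\,v(\sigma_j)=(m_0-m)\bar v-\xi(W)-v(\alpha)-v(\beta).\tag{14}$$

Let $\rho$ be the distance from $(m,n_1,\dots,n_d)$ to $r(p_0,\dots,p_d)$. For $cn\le r\le n$, the multinomial probability $H$ satisfies
$$H\le Cn^{-d/2}e^{-c\rho^2/n}.\tag{15}$$
If $m-m_0$ and $\xi(W)$ are at most a constant times $\sqrt n$, then by (14) so are $n_j-r_0p_j$ and $\rho$. Stirling's formula then shows that $H$ is of order $n^{-d/2}$. This proves the second claim.

Sum over the frames $(e_1,W,\emptyset)$ with $|m-m_0|\le\sqrt n$ and $\|\xi(W)\|\le C\sqrt n$. Chebyshev's inequality gives $p(\Omega)\ge cn^{-(d-1)/2}$, which is the first claim.

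By the choice of $L$, the paths with no cut, or with a head, piece or tail longer than $L$, have weight $O(n^{-d-18})$. By Chernoff bounds, the paths with fewer than $cn$ pieces have weight $e^{-\Omega(n)}$. Those with fewer than $L$ copies of some spacer among some $L^2$ consecutive pieces have weight $e^{-\Omega(L^2)}$. Dividing by $p(\Omega)$ proves the third claim.

For the last claim, discard these paths and suppose that $m=m_0+k$ with $|k|\ge\sqrt n$. By (14), $|k|\le C(\rho+\|\xi(W)\|+L)$. So either $\rho\ge c|k|$ or $\|\xi(W)\|\ge c|k|$. By (15) and Chebyshev's inequality, this value of $m$ has probability at most $C\zeta n/k^2$. The sum over $|k|>M\sqrt n$ is at most $C/M$. Finally, the paths with $m\in I$ and $\|\xi(W)\|>M^2\sqrt n$ have probability at most $C\zeta|I|/M^4\le C/M^3$. □
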